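# Skipping momentum in the accelerated gradient method: exponential complexity and a simple repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's method is often run with a test that cancels the momentum when it points uphill. Zhang and Yin proposed the *skip* heuristic, which cancels the momentum for one step but, unlike *restart*, keeps the acceleration parameter $\theta_k$. We show that on smooth convex functions the worst-case relative error of skip after $k$ iterations is $(\log k)^{-\Theta(1)}$. Its complexity is therefore $\exp(\epsilon^{-\Theta(1)})$, although it only mixes the steps of two methods with complexities $O(1/\epsilon)$ and $O(1/\sqrt\epsilon)$. The lower bound holds for the best iterate. In Hilbert space a single function exhibits it for all $k$, and the distance from the iterates to the solution set is unbounded. Doubling $\theta_k$ at each skip restores bounded iterates and polynomial complexity, under any test and with only a restricted Lipschitz gradient.

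## 1 Introduction

Accelerated gradient methods tend to overshoot, and implementations commonly discard the momentum when a cheap test detects this. One must then decide whether the momentum schedule should start over too. This paper shows that the decision separates polynomial from exponential complexity.

Consider the problem $f^*=\min_{x\in\mathbb R^n}f(x)$ with nonempty solution set $\mathcal X^*$. Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient. Starting from $y_0=x_0$, iterate
$$x_k=y_{k-1}-\tfrac1L\nabla f(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).\tag{1}$$
We measure the objective error $\Delta_k=f(x_k)-f^*$ and the solution error $r_k=\operatorname{dist}(x_k,\mathcal X^*)$. The choice $\beta_k=0$ is gradient descent, with $\Delta_k=O(Lr_0^2/k)$. Nesterov's method [9] achieves $O(Lr_0^2/k^2)$ with the weights
$$\bar\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_0=1,\quad t_k^2-t_k=t_{k-1}^2,\quad \theta_k=1/t_k>0.\tag{2}$$

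O'Donoghue and Candès [11] proposed to *restart* the method, returning $\theta_k$ to $1$, whenever a gradient test fires. Zhang and Yin [13, Algorithm 4] introduced *skip*, which zeroes one weight and leaves $\theta_k$ alone. It performed at least as well as restart in their sparse recovery experiments, but they did not analyze it.

The closest analysis is that of Giselsson and Boyd [4], whose related scheme also keeps $\theta_k$. They obtain an $O(1/k^2)$ estimate whose constant depends on the points where resets occur. For skip, the corresponding estimate is
$$t_{k-1}^2\Delta_k\le\frac L2\Big(\|x_0-x^*\|^2+\sum_{\text{skips }j<k}\big(\|x_j-x^*\|^2-\|w_j-x^*\|^2\big)\Big),\tag{3}$$
where $x^*\in\mathcal X^*$ and $w_j=x_{j-1}+t_{j-1}(x_j-x_{j-1})$. For restart, Moursi, Pavlovic and Vavasis [8] prove the $O(1/k^2)$ rate in dimension one. Hinder and Lubin [5] give a separable function on which adaptive restart performs poorly, and Bao, Chen, Li and Sun [2] show that the test may never fire. We know of no bound for skip in terms of $L$, $r_0$ and $k$ alone.

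Every step of skip is either a Nesterov step or a gradient step. So we ask: *is skip at least as fast as gradient descent?*

| method | iterations to reach $\Delta_k\le\epsilon Lr_0^2$ |
|---|---|
| gradient descent | $O(1/\epsilon)$ |
| Nesterov's method | $O(1/\sqrt\epsilon)$ |
| skip, lower bound | Theorem 1: $\exp(\Omega(\epsilon^{-1/\gamma}))$ |
| skip, upper bound | Theorem 2: $\exp(O(\epsilon^{-29}))$ |
| skip with $\theta_k$ doubled | Theorem 3: $O(1/\epsilon)$ |

*Table 1: Dimension-free worst-case complexities on $\mathcal F_L$. Here $\gamma>0$ is an absolute constant.*

### 1.1 Contributions

We show that skip is exponentially slower than gradient descent in the worst case, and we prove an upper bound of the same form. In particular, the sum in (3) can grow like $k^2$ up to logarithmic factors. We also give a one-line modification that removes the failure.

The lower bound comes from a feedback loop. Take $L=1$ and measure the difficulty of the remaining problem by $S=r_k^2/\Delta_k$. Frequent skips can stall the method for about $S^{2/3}$ iterations. Meanwhile $\theta_k$ keeps decreasing, so afterwards the iterates can coast for about as long with little loss of speed. We steer them along a level set, where the test stays silent, and away from the solutions. When they stop, $\Delta_k$ has fallen by only a constant factor, while $S$ has grown to about $S^{4/3}$. Repeating this gives rounds of doubly exponential length.

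### 1.2 Outline of the paper

Section 2 defines the skip rules and constructs one round. Section 3 proves the lower and upper bounds. Section 4 gives the repair, and Section 5 concludes. One elementary estimate is left to the Appendix.

## 2 Skip rules and admissible paths

Replacing $f$ by $f/L$, we take $L=1$ in all proofs. Write $g_k=\nabla f(y_{k-1})$ and $d_k=x_k-x_{k-1}$, and set $\beta_0=0$. Then (1) becomes
$$g_k=\beta_{k-1}d_{k-1}-d_k.\tag{4}$$

**Definition 1 (Skip).** The skip method is (1) with $\beta_k=\bar\beta_k$, except as prescribed by one of the following rules.

- *Rule A:* if $\langle g_k,x_k-x_{k-1}\rangle>0$, then $\beta_k=0$.
- *Rule B:* if $\langle g_k,y_k-y_{k-1}\rangle>0$, then $\beta_{k+1}=0$.

Rule A uses the test of [11], and rule B is the version printed in [13]. All our results hold for both. We put $\delta=0$ for rule A and $\delta=1$ for rule B. The quantity tested by rule B equals $\beta_k\langle g_k,d_k\rangle-\|g_k\|^2$. Hence neither test fires when $\langle g_k,d_k\rangle\le0$.

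We will prescribe the iterates first and find the function afterwards.

**Definition 2 (Admissible path).** A *path* on $[a,b]$ consists of points $x_a,\dots,x_b$ of a Hilbert space and weights $\beta_a=0,\beta_{a+1},\dots,\beta_b$ that obey the skip rule, where $g_{a+1},\dots,g_b$ are defined by (4). It *ends at rest* if $\beta_b=0$. Given levels $\phi_a\ge\dots\ge\phi_b>0$, let
$$\ell_k(x)=\phi_k+\langle g_k,x-x_k\rangle .$$
The path is *admissible* if $\ell_k(0)\le0$ and $\ell_k(x_j)\le\phi_j$ for all $a<k\le b$ and $a\le j\le b$.

If $\beta_b=0$, the test of rule B does not fire at $b$. So a path that ends at rest can be continued by any path that starts from $x_b$ at index $b$.

### 2.1 Properties

By (2), $t_k-t_{k-1}\in(\frac12,1)$, so $1+k/2\le t_k\le k+1$ and
$$1-\frac4{k+2}\le\bar\beta_k\le\frac k{k+1}.\tag{5}$$
The next lemma is a form of smooth convex interpolation [12].

**Lemma 1.** *For every admissible path on $[0,b]$, $b\le\infty$, there is $f\in\mathcal F_1$ with $f(0)=f^*=0$ on which skip generates this path. For $k\ge1$,*
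$$f(y_{k-1})\ge\phi_k,\qquad f(x_k)\ge\phi_k-\tfrac12\|g_k\|^2.\tag{6}$$

*Proof.* The function $\phi=\max\{0,\sup_k\ell_k\}$ is convex and lower semicontinuous. Admissibility gives $\phi(0)=0$, and $\phi(x_k)=\phi_k$ and $g_k\in\partial\phi(x_k)$ for $k\ge1$. Let
$$f(y)=\min_x\{\phi(x)+\tfrac12\|x-y\|^2\}.$$
This Moreau envelope belongs to $\mathcal F_1$, and $\nabla f(y)$ is $y$ minus the minimizing $x$ [3, Chapter 12]. Clearly $f\ge0=f(0)$. For $y=y_{k-1}=x_k+g_k$, the minimizer is $x_k$. Thus $\nabla f(y_{k-1})=g_k$ and $f(y_{k-1})\ge\phi_k$. Finally, $\phi\ge\ell_k$ implies $f\ge\ell_k-\frac12\|g_k\|^2$. ∎

### 2.2 Examples: a stall and a flight

Fix a starting index $a\ge0$ and a large integer $p$. Set
$$T=200p,\qquad m=\lceil p^{3/2}\rceil,\qquad J=p^2 .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which in particular do not depend on $a$ or $p$.

**Example 1 (Stall).** Here $p$ coordinates hit a wall one after another, and each hit triggers a skip. The idea of provoking resets by one-sided separable terms is in the spirit of [5, Appendix D.4].

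Let $a_i=a+i(T+\delta)$ for $0\le i\le p$, and let $q=a_p+m$. On $[a,q]$, put $\beta_k=0$ at the indices $a_i$ and $\beta_k=\bar\beta_k$ elsewhere. Define
$$\tau_{a+1}=1,\qquad\tau_{k+1}=1+\beta_k\tau_k,\qquad D_k=\sum_{l=a+1}^k\tau_l .$$
By (5), $\bar\beta_{a_i+j}\ge\frac{j-2}{j+2}$. Induction on $j\ge1$, up to the next $a_i$ or to $q$, gives
$$(j+2)/5\le\tau_{a_i+j}\le j.\tag{7}$$
With hitting times $k_i=a_{i-1}+T$ for $1\le i\le p$, define $(\xi_k,z_k)\in\mathbb R^p\times\mathbb R$ by
$$\xi_{k,i}=\big(D_{k_i}-\tfrac14\tau_{k_i}-D_k\big)_+,\qquad z_k=\sqrt p\,(D_q-D_k).$$
By (4), the $z$-component of $g_k$ is $\sqrt p$. Its $i$th component is $1$ for $k<k_i$, is $1-\tau_{k_i}/4$ for $k=k_i$, is $-\frac34\beta_{k_i}\tau_{k_i}$ for $k=k_i+1$, and is $0$ afterwards.

We check the skip rule. If $k$ is not a hitting time, no coordinate contributes positively to $\langle g_k,d_k\rangle$, so no test fires. At $k=k_i$, write $\tau=\tau_k\ge40p$, $u=\tau/4-1\ge9p$ and $p'=2p-i$. Then
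$$\langle g_k,d_k\rangle=\tau(\tfrac34u-p')>0,\qquad\|g_k\|^2=u^2+p'.$$
Since $\bar\beta_k\ge2/3$, we also have $\bar\beta_k\langle g_k,d_k\rangle-\|g_k\|^2\ge\tau(u/4-p')>0$. So the skips occur exactly at $k_i+\delta=a_i$, as prescribed.

Let $\psi(\xi,z)=\sum_i\xi_i+\sqrt p\,z$ and $\psi_k=\psi(\xi_k,z_k)$. The $i$th component of $g_k$ is at most $1$, and it equals $1$ unless $\xi_{k,i}=0$. Hence
$$\psi_k+\langle g_k,(\xi,z)-(\xi_k,z_k)\rangle\le\psi(\xi,z)\qquad\text{whenever }\xi\ge0.\tag{8}$$
The path ends at $(\xi_q,z_q)=0$, with last step $(0,-\sigma_0)$, where $\sigma_0=\sqrt p\,\tau_q$. Put $Z=z_a$. By (7), $D_q\asymp p^3$, and
$$\|\xi_a\|\le Z\asymp p^{7/2},\quad\psi_a\asymp p^4,\quad\sigma_0\asymp p^2,\quad\|g_k\|\lesssim p,\quad\|g_{a+1}\|^2=2p.\tag{9}$$
Each coordinate of $\xi$ has moved by at most $D_k$ at index $k$, so
$$\psi_a-\psi_k\le2\sqrt p\,(Z-z_k).\tag{10}$$

**Example 2 (Flight).** Now the velocity turns slowly along a curve of unit vectors. Such curves are a classical source of counterexamples in Hilbert space [6]; see also [14] for FISTA.

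The functions $v(s)=(4/\pi)^{1/4}e^{-2(\,\cdot\,-s)^2}\in L^2(\mathbb R)$ satisfy $\langle v(s),v(s')\rangle=e^{-(s-s')^2}$. Set
$$s_j=\log(1+j/m),\quad h_j=s_j-s_{j-1},\quad v_j=v(s_j),\quad B=\sigma_0m/400\asymp p^{7/2}.$$
The flight begins at index $q$, at the point $X_0=B\,(v(-\frac14)-v_0)$, with incoming step $\sigma_0v_0$. Its point at index $q+j$ is
$$X_j=X_{j-1}+\sigma_jv_j,\qquad\sigma_j=\bar\beta_{q+j-1}e^{-h_j^2}\sigma_{j-1}\qquad(1\le j\le J).$$
By (4), $g_{q+j}=\sigma_j(e^{h_j^2}v_{j-1}-v_j)$. Therefore
$$\langle g_{q+j},v(s)\rangle=\sigma_jF_j(s_j-s),\qquad F_j(u)=e^{-u^2}(e^{2uh_j}-1).\tag{11}$$
Note that $F_j(u)$ has the sign of $u$. In particular $\langle g_{q+j},d_{q+j}\rangle=0$, so no test fires. Since $h_j\le1/m$, we have $\|g_{q+j}\|^2=\sigma_j^2(e^{2h_j^2}-1)\lesssim p$.

To stop the flight, let $\sigma_{J+1}=\frac34\bar\beta_{q+J}\sigma_J$ and $X_{J+1}=X_J+\sigma_{J+1}v_J$. Then $g_{q+J+1}=\frac13\sigma_{J+1}v_J$, and the test of either rule fires. Under rule B we add the point $X_{J+2}=X_{J+1}$, for which $g_{q+J+2}=\bar\beta_{q+J+1}\sigma_{J+1}v_J$. In both cases $\beta_b=0$ at $b=q+J+1+\delta$.

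The following estimates are proved in the Appendix.

**Lemma 2.** *If $p$ exceeds an absolute constant, then*

1. $\langle v_j,X_{J+1}\rangle\ge\sigma_0(m+j)/25$ *for* $0\le j\le J$;
2. $\langle g_{q+j},X_j\rangle\gtrsim p^4$ *for* $1\le j\le J+1+\delta$;
3. $\langle v_0,X_{J+1}-X_0\rangle\lesssim p^{7/2}$.

### 2.3 One round

A round is a stall followed by a flight. Properties 1–3 below will allow us to chain rounds.

**Lemma 3.** *There are absolute constants $\eta\in(0,\frac12]$, $K>0$ and $S_0\ge20$ with the following property. For all $a\ge0$, $\lambda>0$ and $S\ge S_0$, there is an admissible path on some $[a,b]$ that ends at rest and has $\phi_a=\lambda$ and $\phi_b=\eta\lambda$. Its endpoints $P=x_a$ and $Q=x_b$ satisfy $\|P\|^2=S\lambda$, and along the path:*

1. $\ell_k(0)\le-K\eta\lambda$;
2. $\alpha_k:=\langle x_k,P\rangle/\|P\|^2\in[0,1]$ *and* $\phi_k\ge\lambda-K\lambda(1-\alpha_k)$;
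3. $0\le\langle x_k,Q\rangle\le\|Q\|^2$;
4. $\|Q\|^2\ge S^{5/4}\lambda$ *and* $b-a\ge S^{1/2}$;
5. $\|g_k\|^2\le\eta\lambda$ *for* $k<b-\delta$, $\;x_{b-\delta}=Q$, *and* $\|g_{a+1}\|\|P\|\lesssim\lambda$.

*Proof.* Multiplying the points by a positive number and the levels by its square preserves all the conditions. So we may choose the value of $\lambda$. We fix $p$, $\eta\le\frac12$ and $\rho\ge0$ below, and take $\lambda=\psi_a/(1-\eta)\asymp p^4$. In $\mathbb R^p\times L^2(\mathbb R)\times\mathbb R$, set
$$x_k=(\xi_k,\;X_0-z_kv_0,\;\rho)\quad(a\le k\le q),\qquad x_{q+j}=(0,\;X_j,\;\rho).$$
The two examples agree in position and step at index $q$, so this is a path ending at rest. Put $z_k=\psi_k=0$ for $k>q$, and let $\phi_k=\eta\lambda+\psi_k$. The middle component of each step $d_l$ is a nonnegative multiple of some $v(s)$, where $s\ge0$ is nondecreasing in $l$.

*The inequalities $\ell_k(x_l)\le\phi_l$.* For $k\le q$ and $\xi\ge0$, (8) gives
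$$\ell_k(\xi,X,\rho')\le\eta\lambda+\textstyle\sum_i\xi_i-\sqrt p\,\langle v_0,X-X_0\rangle.\tag{12}$$
At $x_l$, the right side equals $\phi_l$ if $l\le q$ and is at most $\eta\lambda=\phi_l$ if $l>q$.

For $k>q$, we have $\langle g_k,d_l\rangle\ge0$ when $l\le k$ and $\langle g_k,d_l\rangle\le0$ when $l>k$. If $k\le q+J$, this follows from (11). Otherwise it holds because $g_k$ is a positive multiple of $v_J$ and any later step is zero. So $x_k$ maximizes $\ell_k$ along the path, and $\ell_k(x_l)\le\eta\lambda\le\phi_l$.

*The value at the origin.* For $k\le q$, (12) gives $\ell_k(0)\le\eta\lambda-\sqrt p\,B(1-e^{-1/16})$, and $\sqrt p\,B\asymp p^4$. For $k>q$ we use part 2 of Lemma 2. Thus there is an absolute $c_1>0$, independent of $\eta$ and $\rho$, with
$$\ell_k(0)\le(\eta-c_1)\lambda\qquad\text{for all }k.\tag{13}$$

*Property 2.* The middle component of $P$ is $Y=Bv(-\frac14)-(B+Z)v_0$. For $s\ge0$,
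$$Z\langle v(s),v_0\rangle\le-\langle v(s),Y\rangle\le(B+Z)\langle v(s),v_0\rangle .$$
Also $0\le\xi_k\le\xi_a$. Summing over the steps, and using (9) and part 3 of Lemma 2, we obtain
$$Z(Z-z_k)\le\langle P-x_k,P\rangle\lesssim p^7.\tag{14}$$
Moreover $\|P\|^2-\rho^2\lesssim p^7$. Choose an absolute $M$ such that $Mp^3\lambda$ exceeds both of these upper bounds.

Given $S$, take $p=\lfloor(S/M)^{1/3}\rfloor$, so that $Mp^3\le S\le8Mp^3$. We can then choose $\rho$ with $\|P\|^2=S\lambda$, and (14) gives $\alpha_k\in[0,1]$. By (10) and (14),
$$\lambda-\phi_k\le\frac{2\sqrt p\,S}{Z}\,\lambda(1-\alpha_k)\le K\lambda(1-\alpha_k)$$
for an absolute $K$ that does not depend on $\eta$.

*Property 1.* Take $\eta=\min\{\frac12,c_1/(K+1)\}$ in (13). This also completes the proof of admissibility.

*Property 3.* The $\xi$-component of $Q$ is zero, so part 1 of Lemma 2 gives $\langle d_l,Q\rangle\ge0$ for all $l$. Hence $\langle x_k,Q\rangle$ is nondecreasing from $\langle P,Q\rangle=\alpha_b\|P\|^2\ge0$ to $\|Q\|^2$.

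*Properties 4 and 5.* Part 1 of Lemma 2 with $j=J$ gives $\|Q\|\gtrsim p^4$. So $\|Q\|^2/\lambda\gtrsim p^4$, whereas $S^{5/4}\asymp p^{15/4}$. Next, $b-a\ge200p^2$, whereas $S^{1/2}\asymp p^{3/2}$. For $k\le q+J$ we have $\|g_k\|^2\lesssim p^2$, whereas $\eta\lambda\asymp p^4$. These three comparisons give the required inequalities once $S_0$ is large. Finally, (9) gives $\|g_{a+1}\|\|P\|\asymp p^4$. ∎

## 3 Main results

### 3.1 The lower bound

**Theorem 1 (Logarithmic convergence of skip).** *There are absolute constants $c_0,\gamma>0$ such that the following holds for either skip rule and every $L>0$.*

1. *There are $f\in\mathcal F_L(\ell^2)$ with a minimizer and $x_0\notin\mathcal X^*$ such that $\sup_kr_k=\infty$ and*
$$\Delta_k\ge\frac{c_0\,Lr_0^2}{\log^\gamma(k+3)}\qquad\text{for all }k\ge0.\tag{15}$$
2. *For every $N$ and $n\ge N+3$, there are $f\in\mathcal F_L(\mathbb R^n)$ with a minimizer and $x_0\notin\mathcal X^*$ such that (15) holds for $0\le k\le N$.*

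*Proof.* We build an infinite admissible path in $\ell^2$, one round at a time. Suppose we have an admissible path on $[0,a]$ that ends at rest at $P=x_a$ with level $\lambda=\phi_a$. Suppose also that
$$S:=\|P\|^2/\lambda\ge S_0,\qquad\ell_k(0)\le-K\lambda,\qquad0\le\langle x_j,P\rangle\le\|P\|^2\tag{16}$$
for $1\le k\le a$ and $0\le j\le a$. This holds for $a=0$ with $\|x_0\|=1$ and $\phi_0=1/S_0$.

Let $U=\operatorname{span}\{x_0,\dots,x_a\}$, which contains $g_1,\dots,g_a$. Take the round of Lemma 3 for $(a,\lambda,S)$. By a linear isometry, place it in $\mathbb RP\oplus U^\perp$ with starting point $P$. For every index $j$, old or new, $\alpha_j=\langle x_j,P\rangle/\|P\|^2$ lies in $[0,1]$.

If one of $k,j$ is at most $a$ and the other exceeds $a$, orthogonality gives $\langle g_k,x_j\rangle=\langle g_k,\alpha_jP\rangle$. Since $P$ belongs to both paths, $\ell_k(P)\le\lambda$. Hence
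$$\ell_k(x_j)=\ell_k(\alpha_jP)\le\alpha_j\lambda+(1-\alpha_j)\ell_k(0).$$
If $k\le a<j$, the right side is at most $\lambda-K\lambda(1-\alpha_j)\le\phi_j$, by (16) and property 2. If $j\le a<k$, it is at most $\lambda\le\phi_j$. So the joined path is admissible.

It also satisfies (16) at its new endpoint $Q$, with level $\eta\lambda$. The first two conditions follow from properties 4 and 1, together with the old bounds on $\ell_k(0)$. For new points the third condition is property 3. For old points it follows from $\langle x_j,Q\rangle=\alpha_j\langle P,Q\rangle$ and property 3.

This produces the infinite path. Let $f$ be given by Lemma 1, so that $r_0\le1$. Suppose round $i\ge0$ starts at index $b_i$, at the point $P_i$, with level $\lambda_i=\eta^i/S_0$. By property 4, the ratios $S_i=\|P_i\|^2/\lambda_i$ satisfy
$$\log S_i\ge(5/4)^i\log S_0,\qquad b_{i+1}\ge S_i^{1/2}.$$

Since $y_{b_i}=P_i$, the first inequality in (6) gives $f(P_i)\ge\eta\lambda_i$. For $b_i<k<b_{i+1}-\delta$, the second inequality and property 5 give $f(x_k)\ge\eta\lambda_i/2$. The remaining points of the round equal $P_{i+1}$. Therefore
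$$\Delta_k\ge\eta^{i+2}/S_0\qquad(b_i\le k\le b_{i+1}).$$
For these $k$ we have $\log(k+3)\ge(5/4)^i$, because $\log S_0\ge5/2$. This proves (15) with $\gamma=\log(1/\eta)/\log(5/4)$ and $c_0=\eta^2/S_0$. By convexity and property 5,
$$r_{b_i}\ge f(P_i)/\|\nabla f(P_i)\|\gtrsim\|P_i\|=(S_i\lambda_i)^{1/2}\to\infty .$$

For part 2, truncate the path to $[0,N+2]$. It spans at most $N+3$ dimensions, so we can apply Lemma 1 in $\mathbb R^n$. The bound on $\Delta_k$ for $k\le N$ used (6) only at indices up to $N+2$. ∎

**Remark 1 (Ties are inessential).** During a flight, the quantity tested by rule A is exactly zero. In part 2, replace $f(x)$ by $f(x)+\frac\mu2\omega^2$ and start the new coordinate at $\omega=1$. For small $\mu>0$, this adds a small, strictly negative term to every tested quantity up to index $N$. The same skips then occur, and every test is decided strictly. The example thus survives small perturbations, including one that makes it strongly convex.

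**Remark 2 (Unit weights).** Section 2 used only $\max\{0,1-\frac4{k+2}\}\le\bar\beta_k\le1$. Consider $\bar\beta_k\equiv1$, the weight used by greedy FISTA [7]. The Appendix then gives $\sigma_j\ge\sigma_0/2$ and part 2 of Lemma 2 for all $j$, so the first flight need never stop. By Lemma 1, skip with unit weights can have $\inf_k\Delta_k>0$ in $\ell^2$.

### 3.2 The upper bound

With Nesterov's weights, a rate does survive, and it has the same form as (15).

**Theorem 2.** *Let $f\in\mathcal F_L$, on $\mathbb R^n$ or on a Hilbert space, have a minimizer. Under either skip rule,*
$$\Delta_k\le2Lr_0^2\,(\log k)^{-1/29}\qquad(k\ge2).$$

The proof tracks an energy and the distance to a minimizer, as is usual for inertial methods [1]. The role of the test is to prevent kinetic energy from turning back into objective error without loss.

*Proof.* Translate and scale so that $0\in\mathcal X^*$, $f^*=0$ and $\|x_0\|=r_0=1$. Put $\phi_k=f(y_{k-1})-\frac12\|g_k\|^2$. We use the descent lemma and the standard inequality [10, Theorem 2.1.5]
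$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|\nabla f(y')-\nabla f(y)\|^2 .$$
They give
$$0\le\Delta_k\le\phi_k\le\langle g_k,x_k\rangle,\qquad\phi_k-\phi_{k-1}\le\langle g_k,d_k\rangle .$$
Define the kinetic energy, total energy and dissipation by
$$V_k=\tfrac12\beta_k^2\|d_k\|^2,\qquad H_k=\phi_k+V_k,\qquad W_k=\tfrac12\|g_k\|^2+\tfrac12(1-\beta_k^2)\|d_k\|^2 .$$
From (4) and (5), for $k\ge2$,
$$V_{k-1}=V_k+W_k+\langle g_k,d_k\rangle,\qquad H_k\le H_{k-1}-W_k,\qquad W_k\ge2V_k/k.\tag{17}$$
Since $\|d_1\|\le1$ and $H_1\le\frac12$, it follows that $\|d_k\|\le1$ and $\|x_k\|\le k+1$ for all $k$.

*Step 1: kinetic energy cannot disappear without dissipation.* We claim that $\langle g_k,d_k\rangle\le3W_k+W_{k+1}$. In all cases
$$(1-\beta_k)\langle g_k,d_k\rangle\le\tfrac12\|g_k\|^2+\tfrac12(1-\beta_k)^2\|d_k\|^2\le W_k .$$
It remains to bound $\beta_k\langle g_k,d_k\rangle$. Under rule A it is nonpositive. Under rule B, if the test does not fire, it is at most $\|g_k\|^2\le2W_k$. If the test fires, then $\beta_{k+1}=0$, so $\|\beta_kd_k\|^2=\|d_{k+1}+g_{k+1}\|^2\le4W_{k+1}$. In that case
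$$\beta_k\langle g_k,d_k\rangle\le\|g_k\|^2+\tfrac14\|\beta_kd_k\|^2\le2W_k+W_{k+1}.$$
This proves the claim. Summing in (17) yields
$$V_j\le V_k+5(H_j-H_{k+1})\qquad(1\le j\le k).\tag{18}$$

*Step 2: the energy cannot stay nearly constant for long.* Let $1\le a<b$ and $H=H_a>0$, and suppose that $H_{2b+1}\ge\frac{39}{40}H$. By (17), $\sum_{k=b+1}^{2b}V_k/b\le H/40$. So $V_k\le H/40$ for some $k\in(b,2b]$, and (18) gives $V_j\le\frac6{40}H$ for $a\le j\le b$. For $a<j\le b$ we deduce
$$\phi_j\ge\tfrac{33}{40}H,\qquad\tfrac12\|d_j\|^2\le V_j+W_j\le\tfrac7{40}H,\qquad\langle\beta_{j-1}d_{j-1},d_j\rangle\le\tfrac{13}{40}H .$$
Hence $u_j=\langle d_j,x_j\rangle$ satisfies
$$u_j=\beta_{j-1}u_{j-1}+\langle\beta_{j-1}d_{j-1},d_j\rangle-\langle g_j,x_j\rangle\le\beta_{j-1}u_{j-1}-H/2 .$$
We have $\beta_au_a\le\sqrt{2V_a}\,\|x_a\|\le A:=(a+1)\sqrt H$. By induction,
$$u_j\le\big(A-(j-a-1)H/2\big)_+-H/2 .$$
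Since $\frac12\|x_j\|^2-\frac12\|x_{j-1}\|^2\le u_j$, summation over $a<j\le b$ gives
$$(b-a)H/2\le\tfrac12(a+1)^2+A+A^2/H\le2(a+1)^2 .$$
This fails for $b=a+\lfloor4(a+1)^2/H\rfloor+1$. So $a'=2b+1$ satisfies
$$H_{a'}\le\tfrac{39}{40}H_a,\qquad a'+1\le10(a+1)^2/H_a.\tag{19}$$

*Step 3: iteration.* Fix $\epsilon\in(0,\frac12)$. Start from $a=1$ and apply (19) as long as $H_a>\epsilon$. There are at most $40\log(1/\epsilon)$ applications. Each at most squares the quantity $10(a+1)/\epsilon$, which starts at $20/\epsilon$. Since $40\log2<28$, the final index satisfies
$$\log a\le\epsilon^{-28}\log(20/\epsilon)\le2\epsilon^{-29}.$$
Thus $\Delta_k\le H_k\le\epsilon$ whenever $\log k\ge2\epsilon^{-29}$. Together with $H_k\le\frac12$, this proves the theorem. ∎

## 4 Application to the design of resets

Theorem 1 exploits the fact that $\theta_k$ keeps decreasing during a stall. We now show that a full restart is not needed to prevent this. Consider the following reset, performed at arbitrary indices $k\ge2$ after $x_k$ is computed.

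> **Damped skip.** Set $\beta_k=0$. Replace $t_{k-1}$ by some $\hat t_{k-1}\in[1,\max\{1,t_{k-1}/2\}]$, and continue the recursion (2) from this value.

At other indices put $\hat t_{k-1}=t_{k-1}$. The mildest choice is $\theta\leftarrow\min\{1,2\theta\}$. The strongest is restart, for which the bound below is routine. Shrinking a momentum parameter at each reset also appears, in a different form, in [7].

The result holds on the class $\mathcal L_R\supset\mathcal F_R$ of [13]. It consists of the differentiable convex functions whose gradient is $R$-Lipschitz on every segment from $x$ to $x-\nabla f(x)/R$.

**Theorem 3.** *Let $f\in\mathcal L_R(\mathbb R^n)$ have a minimizer. Run (1) with stepsize $1/R$ and damped skips, of which $\kappa_N$ occur before index $N\ge2$. Then $r_N\le r_0$ and*
$$\Delta_N\le\frac{8(\kappa_N+1)Rr_0^2}{(N+1)^2}\le\frac{8Rr_0^2}N .$$

*Proof.* Normalize so that $R=1$, $0\in\mathcal X^*$ and $\|x_0\|=r_0$. Integration along the gradient step gives $f(x_{k+1})\le f(y_k)-\frac12\|g_{k+1}\|^2$, as in [13, Lemma 1]. With convexity, this yields
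$$f(x_{k+1})+\tfrac12\|x_{k+1}-z\|^2\le f(z)+\tfrac12\|y_k-z\|^2\qquad\text{for all }z.\tag{20}$$
Taking $z=x_k$ shows that $G_k=\Delta_k+\frac12\beta_k^2\|d_k\|^2$ is nonincreasing.

Let $a$ be $1$ or a reset index, and let $b>a$ be the next reset index or $N$, whichever comes first. Put $\Phi_a=\hat t_{a-1}^2\Delta_a+\frac12\|x_a\|^2$. By (20), $\Phi_1\le\frac12r_0^2$.

Let $w_{k+1}=x_k+t_kd_{k+1}$ and $z=(1-1/t_k)x_k$. Then $t_k(x_{k+1}-z)=w_{k+1}$, while $t_k(y_k-z)$ equals $x_a$ for $k=a$ and $w_k$ for $a<k<b$. Multiplying (20) by $t_k^2$, using convexity and telescoping gives the usual estimate
$$t_k^2\Delta_{k+1}+\tfrac12\|w_{k+1}\|^2\le\Phi_a\qquad(a\le k<b).\tag{21}$$
We claim that the iterates themselves obey a similar bound:
$$\tfrac12(t_k^2+1)G_{k+1}+\tfrac12\|x_{k+1}\|^2\le\Phi_a\qquad(a\le k<b).\tag{22}$$
By the definition of $\Phi_a$ if $k=a$, and by induction otherwise, $\frac12\hat t_{k-1}^2G_k+\frac12\|x_k\|^2\le\Phi_a$. Write $t=t_k$, so that $\hat t_{k-1}^2=t^2-t$ and $x_{k+1}=(1-\frac1t)x_k+\frac1tw_{k+1}$. Then, by (21),
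$$\begin{aligned}\tfrac12\|x_{k+1}\|^2&=\tfrac{t-1}{2t}\|x_k\|^2+\tfrac1{2t}\|w_{k+1}\|^2-\tfrac{t-1}2\|d_{k+1}\|^2\\&\le\Phi_a-\tfrac12(t-1)^2G_k-t\Delta_{k+1}-\tfrac{t-1}2\|d_{k+1}\|^2 .\end{aligned}$$
Since $\beta_{k+1}^2\le(t-1)/t$ and $G_k\ge G_{k+1}$, this proves (22).

Now let $t=t_{b-1}$, which is at least $1+(b-a)/2\ge\frac32$. If a reset occurs at $b$, then $\hat t_{b-1}^2\le t^2/4+\frac12$, and (22) gives
$$\Phi_b+\tfrac1{16}(b-a+2)^2G_b\le\Phi_a .$$
For $b=N$, the same holds with $\frac12\|x_N\|^2$ in place of $\Phi_b$. Sum over the $\kappa_N+1$ intervals, whose lengths add up to $N-1$. The Cauchy–Schwarz inequality yields
$$\tfrac12\|x_N\|^2+\frac{(N+1)^2}{16(\kappa_N+1)}\,G_N\le\tfrac12r_0^2,$$
which contains both assertions. ∎

## 5 Conclusions

With a gradient test, skip has worst-case complexity $\exp(\epsilon^{-\Theta(1)})$ on smooth convex functions. The loss arises because the method can travel arbitrarily far from the solution set while the test stays silent. Doubling $\theta_k$ at each skip prevents this and guarantees at least the rate of gradient descent.

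We have not determined the exact power of the logarithm: the exponents in Theorems 1 and 2 do not match. As in the classical oracle lower bounds, the dimension of our finite examples grows with the number of iterations, and the worst case in fixed dimension remains open. We also do not know whether Theorem 2 extends from $\mathcal F_L$ to $\mathcal L_R$.

## Appendix

We prove Lemma 2, taking $m\ge100$. We have $\frac1{m+j}\le h_j\le\frac1{m+j-1}$, so $\sum_jh_j^2\le\frac1{m-1}$. Since $q\ge200p^2$, (5) gives
$$\sigma_J\ge\sigma_0\Big(1-\frac{4J}q-\frac1{m-1}\Big)\ge0.9\,\sigma_0 .$$
Hence $\sigma_0/2\le\sigma_j\le\sigma_0$ for all $j\le J+1$.

**Part 1.** At least $(m+j)/4$ indices $i\in[1,J]$ satisfy $|s_i-s_j|\le1$. Indeed, take $i\in[1,m]$ if $j\le m$, and $i\in[j/2,j]$ otherwise. All the inner products $\langle v_i,v_j\rangle$ are positive, and $\langle v_j,X_0\rangle\ge-B$. So
$$\langle v_j,X_{J+1}\rangle\ge\frac{\sigma_0(m+j)}{8e}-\frac{\sigma_0m}{400}\ge\frac{\sigma_0(m+j)}{25}.$$

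**Part 2.** For $j>J$, the vector $g_{q+j}$ is $v_J$ times a factor of at least $\sigma_0/6$, and part 1 applies. For $j\le J$, write $F=F_j$ and $h=h_j$. By (11),
$$\frac{\langle g_{q+j},X_j\rangle}{\sigma_j}=B\big[F(s_j+\tfrac14)-F(s_j)\big]+\sum_{i=1}^j\sigma_iF(s_j-s_i).\tag{23}$$
It suffices to bound the right side below by a constant multiple of $\sigma_0$. Every term of the sum is nonnegative. From $x\le e^x-1\le xe^x$, we get
$$2uh\,e^{-u^2}\le F(u)\le2uh\,e^{2uh-u^2}\le2h\qquad(u\ge0),$$
$$F'(u)\ge2h(1-2u^2)e^{2uh-u^2}\ge h/2\qquad(0\le u\le\tfrac12).$$

*Case A: $s_j\le\frac14$.* Then $j\le m$ and $h\ge\frac1{2m}$. The first term of (23) is at least $Bh/8\ge\sigma_0/6400$.

*Case B: $s_j>\frac14$.* The first term is at least $-2Bh\ge-\sigma_0/200$. Consider the integers $i$ with $\frac18\le s_j-s_i\le\frac14$. They lie in $[1,j]$, and their number is at least
$$(e^{-1/8}-e^{-1/4})(m+j)-1\ge(m+j)/11 .$$
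Each has $F(s_j-s_i)\ge h/5\ge\frac1{5(m+j)}$. So the sum in (23) is at least $\sigma_0/110$, and the right side is at least $\sigma_0/250$.

**Part 3.** We have $\langle v_0,v_j\rangle=e^{-s_j^2}\le e^{1-2s_j}=e\,(1+j/m)^{-2}$. Summing gives $\langle v_0,X_{J+1}-X_0\rangle\le\sigma_0(em+1)\lesssim p^{7/2}$. ∎
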